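# Uniform performance and exact minimax risk in blind deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately independent, temporally i.i.d., non-Gaussian sources can be recovered from $t$ noiseless outputs of an unknown square linear system of fixed order. The source laws are fixed and unknown, with zero mean, unit variance and stretched-exponential tails. The system has a nonsingular transfer function and at most $K$ pairs of nonreal poles. Otherwise its poles, zeros and initial state are arbitrary. For a source with Fisher information $\kappa$, the minimax mean squared error, with $2\sqrt t$ samples omitted at each end of the record, is $\{2K/(\kappa-1)+o(1)\}\log t/t$. One estimator attains this value for all sources at once. Over FIR channels of fixed length, including those with zeros on the unit circle, its error is uniformly at most $(\log\log t)^C/t$. The estimator uses a global search and is not claimed to be computationally efficient.

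*Keywords:* Blind deconvolution; Semiparametric model; Uniform performance; Minimax risk; Spectral null; All-pass filter

## 1. Introduction

Blind deconvolution recovers signals that have passed through an unknown dynamical system, as in channel equalization and seismic exploration. The available methods include minimum entropy and cumulant criteria [11,26], higher-order spectra [20] and Bussgang algorithms [4]. Amari and Cardoso [2] treated the source densities of an instantaneous mixture as nuisance parameters. Zhang, Amari and Cichocki [29] carried this semiparametric approach to convolutive mixtures, and obtained efficient scores and the error covariance of the associated estimators.

For instantaneous mixtures, a local analysis of this kind applies to all mixing matrices at once, because the performance of an equivariant estimator does not depend on the matrix [7]. This uniform performance does not pass directly to filters. A filter with zeros near the unit circle has an inverse longer than the record, and one with zeros on the circle has no stable inverse. Such zeros are excluded in [29].

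Related work has similar restrictions. Adaptive estimation of noncausal autoregressions [15] and likelihood theory for all-pass models [3] concern a fixed filter. The multichannel theory of Velasco [28] bounds the transfer function away from singularity, and the recent rates of Paulin and Elvira [23] assume stability and invertibility. Near the circle, both moving-average roots [9] and cancelling pole–zero pairs [17] lead to nonstandard likelihood theory. The closest uniform result known to us is that of Ostrovskii [22], who estimates a solution of an arbitrary homogeneous difference equation in Gaussian noise, optimally up to logarithmic factors. That problem has no unknown input.

This paper establishes uniform performance for noiseless square systems of fixed order, and finds its exact cost. The sources are non-Gaussian, have unit variance and satisfy a tail condition. If at most $K$ pairs of poles are nonreal, then the mean squared error of the $i$th source, away from the two ends of the record, satisfies

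$$\lim_{t\to\infty}\frac{t}{\log t}\ \inf_{\text{estimators}}\ \sup_{\text{channels}}\ \mathrm{MSE}_i=\frac{2K}{\kappa_i-1},\tag{1}$$

where $\kappa_i$ is the Fisher information of the source. The lower bound already holds for known source laws and stable all-pass channels. Thus spectral nulls, ill-conditioning, instability and ignorance of the source laws add nothing to the leading term. We know of no earlier rate for blind source recovery that is uniform over these channels.

We first show that whiteness of two possible inputs controls the filter between them, whatever the channel (Section 3). This gives an initial estimator (Section 4). An estimated score turns it into a reference signal with signal-to-noise ratio close to $\kappa_i-1$ (Section 5). Pairwise comparisons against this reference give the upper bound (Section 6), and Section 7 gives the lower bound.

**Nomenclature**

| Symbol | Meaning |
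|---|---|
| $\mathbf s(k)$, $\mathbf x(k)$ | source and sensor vectors |
| $\mathscr H(L,K)$ | class of mixing systems |
| $T_0,T_1,T_2$ | time windows |
| $\hat v$, $\bar v$ | discrete Fourier transform and time average of $v$ |
| $v_\theta$ | filtered sources plus a transient |
| $Z(c)$ | frequency bins next to the roots of $c$ |
| $w$, $\eta$ | reference signal and its noise |
| $\ell$, $\Lambda$ | $\log\log t$ and $\exp(\ell^2)$ |

## 2. Problem formulation

We observe $\mathbf x(1),\dots,\mathbf x(t)\in\mathbf R^n$ from the real system

$$\boldsymbol\xi(k+1)=\mathbf A\boldsymbol\xi(k)+\mathbf B\mathbf s(k),\qquad \mathbf x(k)=\mathbf C\boldsymbol\xi(k)+\mathbf D\mathbf s(k),\tag{2}$$

where $\mathbf s(k)\in\mathbf R^n$ and $\boldsymbol\xi(k)\in\mathbf R^L$. Its transfer function is $\mathbf H(z)=\mathbf D+\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$.

For $0\le 2K\le L$, let $\mathscr H(L,K)$ consist of the systems for which $\det\mathbf H\not\equiv0$ and $\mathbf A$ has at most $K$ conjugate pairs of nonreal eigenvalues, counted with multiplicity. The initial state may be any random vector, even one depending on the sources, so noncausal stationary solutions are covered. Suprema over $\mathscr H(L,K)$ include the initial state. The class $\mathscr H(nN,0)$ contains every nonsingular FIR filter $\sum_{p=0}^N\mathbf H_pz^{-p}$.

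We make the following assumption throughout.

**(S)** The variables $s_i(k)$, $1\le i\le n$, $k\in\mathbf Z$, are independent, and their laws do not depend on $k$. Each law is non-Gaussian, has mean zero and variance one, and satisfies $E\exp(|s_i|^{c_0})<\infty$ for some $c_0>0$.

If $s_i$ has an absolutely continuous density $r_i$, put $\kappa_i=\int (r_i')^2/r_i$. Otherwise put $\kappa_i=\infty$. Then $1<\kappa_i\le\infty$. The numbers $n,L,K$ are known, and they and the source laws are fixed as $t\to\infty$.

### 2.1. Recoverability

Difference equations will take the place of an inverse filter. Let $z$ act as the forward shift.

**Lemma 1.** *Put $a(z)=\det(z\mathbf I-\mathbf A)$ and $b=a\det\mathbf H$. Then $a,b$ are nonzero real polynomials of degree at most $L$, and there are real matrix polynomials $\mathbf M,\mathbf N$ of degree at most $L$ with*

$$a(z)\mathbf x=\mathbf M(z)\mathbf s,\qquad b(z)\mathbf s=\mathbf N(z)\mathbf x\qquad(1\le k\le t-L).\tag{3}$$

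**Proof.** For the first equation, multiply $(z\mathbf I-\mathbf A)\boldsymbol\xi=\mathbf B\mathbf s$ by the adjugate of $z\mathbf I-\mathbf A$. For the second, write

$$\begin{pmatrix}z\mathbf I-\mathbf A&-\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}\begin{pmatrix}\boldsymbol\xi\\ \mathbf s\end{pmatrix}=\begin{pmatrix}\mathbf 0\\ \mathbf x\end{pmatrix}$$

and multiply by the adjugate of this matrix. Its determinant is $b$, and all its minors have degree at most $L$. □

Suppose that another input $\mathbf y$ produces the same record through another system, whose polynomials we mark by primes. Then, for $1\le k\le t-2L$,

$$ab'\,\mathbf y=\mathbf N'\mathbf M\,\mathbf s,\qquad a'b\,\mathbf s=\mathbf N\mathbf M'\,\mathbf y.\tag{4}$$

### 2.2. Indeterminacy and risk

We use the integer windows

$$T_0=[2\sqrt t,\,t-2\sqrt t],\qquad T_1=[1,t],\qquad T_2=[\sqrt t,\,t-\sqrt t].$$

Allowing for the usual indeterminacies of order, delay and scale, we define the error of an estimator $\mathbf y$ by

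$$\mathrm{Err}_i(\mathbf y)=\min_{j\le n,\ |\tau|\le\log t,\ \gamma\in\mathbf R}\ \sum_{k\in T_0}\{s_i(k)-\gamma y_j(k+\tau)\}^2,\tag{5}$$

and put $\mathrm{MSE}_i=E[\mathrm{Err}_i]/|T_0|$.

### 2.3. Conventions

Constants $C$ may depend on $n$, $L$ and the source laws, but never on the system or its initial state. Norms of signals are unnormalized Euclidean norms.

Put $\ell=\log\log t$ and $\Lambda=e^{\ell^2}$. Then $\Lambda=t^{o(1)}$, while $\Lambda$ eventually exceeds every power of $\log t$. An event is *negligible* if its probability is $O(t^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le\Lambda^CB$ outside a negligible event.

Consider a form
$$F=\sum c_{\alpha_1\dots\alpha_d}\,\chi_1(s_{\alpha_1})\cdots\chi_d(s_{\alpha_d}),\qquad d\le3,$$
summed over distinct source samples, whose factors are centered and satisfy $|\chi(s)|\le 1+s^2$. Decoupling [10, Theorem 3.1.1] and $d$ applications of the Marcinkiewicz–Zygmund inequality bound its $L^q$ norm by $(Cq)^{d/2}\|c\|_2\max\|\chi\|_{L^q}^d$. By (S) and Markov's inequality,

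$$P(|F|>q^C\|c\|_2)\le e^{-q}\qquad(q\ge2).\tag{6}$$

In particular, $|F|\le(\log t)^C\|c\|_2$ outside a negligible event.

Approximate optimizers below are chosen by universally measurable selection. If a step of the estimator is undefined, its output is zero.

## 3. Geometrical structure of the global transfer function

This section describes the solutions of (4) without bounding any coefficient of the systems.

On a window of length $m$, renumber the times $1,\dots,m$ and read them modulo $m$. Let $|k|$ be the distance from $k$ to $m\mathbf Z$. For a frequency bin $\nu\in\mathbf Z/m\mathbf Z$, put
$$z_\nu=e^{2\pi\mathrm i\nu/m},\qquad \hat v(\nu)=m^{-1/2}\sum_kv(k)z_\nu^{-k}.$$
An *arc* is a set of consecutive bins.

### 3.1. Tame functions

Call a function of $\nu$ *tame* if the bins can be divided into at most $d$ arcs, on each of which it is a ratio of Laurent polynomials in $z_\nu$ of degree at most $d$, with nonvanishing denominator. Here $d$ depends only on $n$ and $L$, and will be enlarged finitely many times. Vectors and matrices are tame if their entries are.

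Sums, products and conjugates of tame functions are tame. A real tame function is monotone on each of boundedly many arcs. Its level sets are therefore unions of boundedly many arcs, and its variation on an arc is at most $C$ times its maximum modulus there.

**Lemma 2.** (a) *If $f$ is tame and $|k|\ge1$, then*

$$\Big|m^{-1/2}\sum_\nu f(\nu)z_\nu^k\Big|\le C\min\Big\{\frac{\|f\|_2}{\sqrt{|k|}},\ \frac{\sqrt m\,\|f\|_\infty}{|k|}\Big\}.\tag{7}$$

(b) *Any family of tame functions with a common envelope $F$ has an $\varepsilon$-net, in Euclidean norm, of at most $(2+\|F\|_2/\varepsilon)^C$ elements.*

*The constants depend only on $n$ and $L$.*

**Proof.** (a) By taking positive and negative parts of the real and imaginary parts, assume $f\ge0$. Summing geometric series over the arcs of $\{f>h\}$ gives
$$\Big|\sum_{f(\nu)>h}z_\nu^k\Big|\le\min\{\|f\|_2^2/h^2,\ Cm/|k|\}.$$
Integrate over $0<h<\|f\|_\infty$.

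(b) On an arc where $f=p/q$, the subgraph of $\operatorname{Re}f$ is $\{(\nu,h):\operatorname{Re}(pq^*)-h|q|^2>0\}$. This is a positivity set of a function in a space of bounded dimension. Such sets have bounded Vapnik–Chervonenkis dimension, as do their bounded unions and intersections with arcs. The same holds for $\operatorname{Im}f$. A class of bounded subgraph dimension has $L^2$ covering number at most $C\delta^{-C}$ at radius $\delta\|F\|_2$ [27, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.17]. □

Let $\theta=(X,U)$ be tame and conjugate-symmetric, with $X$ a row of length $n$ and $U$ scalar. Define the real signal $v_\theta$ by

$$\hat v_\theta=X\hat{\mathbf s}+U,\qquad\text{that is,}\qquad v_\theta(k)=\sum_p\mathbf g(p)\mathbf s(k-p)+u(k).\tag{8}$$

Then $\|\theta\|^2=\sum_\nu|\theta(\nu)|^2=m\|\mathbf g\|^2+\|u\|^2$.

By Lemma 2(b), polynomially bounded tame parameters have nets of polynomial size at any polynomial accuracy. Outside a negligible event, the statistics used below have polynomially bounded Lipschitz constants in these parameters. Hence a $\prec$ bound proved uniformly for each fixed parameter holds simultaneously for all of them, including data-dependent ones. We call this the *net argument*. For homogeneous bounds we first normalize $\|\theta\|=1$.

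### 3.2. White signals

An $\mathbf R^n$-valued signal $\mathbf y$ is *white* on a window if, for every arc $I$,

$$\Big|\sum_{I}\hat{\mathbf y}\Big|\le\Lambda\sqrt{|I|},\qquad\Big\|\sum_I(\hat{\mathbf y}\hat{\mathbf y}^*-\mathbf I)\Big\|\le\Lambda\sqrt{|I|}.\tag{9}$$

By (6), the sources are white on $T_1$ and $T_2$ outside a negligible event. A white signal has $\|\hat{\mathbf y}\|_\infty\le\Lambda$. For tame $f$, summation by parts gives

$$\Big|\sum_If\hat{\mathbf y}\Big|+\Big\|\sum_If\,(\hat{\mathbf y}\hat{\mathbf y}^*-\mathbf I)\Big\|\le C\Lambda\sqrt{|I|}\max_I|f|.\tag{10}$$

For a nonzero real Laurent polynomial $c$, let $Z(c)$ be the set of bins whose angles lie within $2\pi/m$ of $0$, of $\pi$, or of the argument of a nonzero root of $c$. Note that $Z(cc')=Z(c)\cup Z(c')$.

**Lemma 3.** *Let $\mathbf y$ be white on $T_1$ or $T_2$. Suppose that $c(z)v=Q(z)\mathbf y+\mathrm{const}$ there, except within a bounded distance of the ends. Here $v$ is real, and $c\ne0$ and the row $Q$ are real Laurent polynomials of bounded degree. Then $\hat v=X\hat{\mathbf y}+U$ for a tame conjugate-symmetric $\theta=(X,U)$ with*

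$$|\theta(\nu)|\le\Lambda^C\min\Big\{\|\hat v\|_\infty,\ \frac{\|v\|}{\sqrt{1+\operatorname{dist}(\nu,Z(c))}}\Big\}.\tag{11}$$

**Proof.** Computed cyclically, $cv-Q\mathbf y$ is constant except at times with bounded $|k|$. Thus
$$c\hat v=Q\hat{\mathbf y}+R\qquad(\nu\ne0),$$
where $R$ is a real Laurent polynomial of bounded degree. This is the transient term of frequency-domain identification [24]. Take $\theta=(Q,R)/c$ off $Z(c)$, and $\theta=(0,\hat v)$ on $Z(c)$. On $Z(c)$, (11) is immediate.

Let $D=\operatorname{dist}(\nu,Z(c))\ge1$, and choose an arc $I\ni\nu$ of length $M=\max(D,\lceil\Lambda^3\rceil)$. Every root of $c$ is at distance at least $D/m$ from $z_\nu$. Factoring $c$ therefore gives $|c|\le\Lambda^C|c(z_\nu)|$ on $I$.

Put $W=|Q|^2+|R|^2$. On any arc of the circle, a trigonometric polynomial of bounded degree satisfies the Markov-type inequality $\max|W'|\le C\max|W|/\text{length}$ [6]. Hence $\sum_IW\ge C^{-1}M\max_IW$. Expanding the square, using (10), and removing the bin $0$ if necessary, we obtain

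$$\sum_{I\setminus\{0\}}|c\hat v|^2=\sum_{I\setminus\{0\}}|Q\hat{\mathbf y}+R|^2\ge\big(C^{-1}M-C\Lambda\sqrt M-C\Lambda^2\big)\max_IW.$$

Since $M\ge\Lambda^3$, the first term dominates. Consequently
$$|\theta(\nu)|^2=\frac{W(\nu)}{|c(z_\nu)|^2}\le\frac{\Lambda^C}{M}\sum_I|\hat v|^2,$$
which gives both bounds. □

## 4. Initial estimator

An *explanation* is a pair $(\mathbf y,a')$ with two properties. The signal $\mathbf y$ is white on $T_1$ and $T_2$, and it produces the record, from some initial state, through a system in $\mathscr H(L,K)$ with characteristic polynomial $a'$. Outside a negligible event, $(\mathbf s,a)$ is an explanation. By (4) and Lemma 3, every explanation satisfies, on each of the two windows,

$$\hat{\mathbf y}=\mathbf G\hat{\mathbf s}+\mathbf U,\qquad \mathbf G,\mathbf U\ \text{tame},\qquad\|\mathbf G\|_\infty+\|\mathbf U\|_\infty\prec1.\tag{12}$$

Following the principle of [11], we maximize non-Gaussianity. We measure it by the Fourier metric of [13], so that no particular cumulant has to be nonzero. With $\zeta$ standard normal, put

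$$\psi_\omega(y)=\frac{e^{\mathrm i\omega y}-1-\mathrm i\omega y+\omega^2y^2/2}{\omega^3},\qquad\Phi(y)=\sup_{\omega>0}\Big|\frac1t\sum_{k=1}^t\psi_\omega(y(k))-E\psi_\omega(\zeta)\Big|.\tag{13}$$

Let $\mathbf y^{(0)}$ maximize $\sum_j\Phi(y_j)$ over explanations, to within $1/t$.

**Lemma 4.** *There is a constant $\tau_0=\tau_0(n,L)$ such that, outside a negligible event and after a permutation of the outputs,*

$$y_i^{(0)}(k)=\pm s_i(k-\tau_i)+\sum_p\mathbf h_i(p)\mathbf s(k-p)+u_i(k)\tag{14}$$

*cyclically on $T_1$. Here $|\tau_i|\le\tau_0$, the filter $\mathbf h_i$ has a tame frequency response, $\|\mathbf h_i\|\prec t^{-1/4}$, and $\|u_i\|\prec1$.*

**Proof.** Consider any explanation. By (9), (10) and (12), $\sum_I\mathbf U\prec\sqrt{|I|}$. An arc on which a real or imaginary component of $\pm\mathbf U$ exceeds $h$ therefore has length $O_\prec(h^{-2})$. Thus $\#\{|\mathbf U|>h\}\prec\min(t,h^{-2})$. Integration against $2h\,dh$ up to $\|\mathbf U\|_\infty$ gives $\|\mathbf U\|_2\prec1$.

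The second parts of (9) and (10) now give $\sum_I(\mathbf G\mathbf G^*-\mathbf I)\prec\sqrt t$. The real and imaginary parts of each entry have boundedly many sign changes, so
$$\sum_\nu\|\mathbf G\mathbf G^*-\mathbf I\|\prec\sqrt t .$$
The same holds for $\mathbf G^*\mathbf G$, since $\mathbf G$ is square. By Parseval's identity, each row and each column of the impulse response $(g_{ji}(p))$ has energy $1+O_\prec(t^{-1/2})$. Also $\sum_p|g_{ji}(p)|\prec1$, by (7).

We have
$$|\partial_y\psi_\omega|\le y^2/2,\qquad|\partial_\omega\psi_\omega|\le y^4,\qquad|\psi_\omega|\le y^2/\omega .$$
Since $\max|s_i(k)|\prec1$, removing the transient changes the average in (13) by $O_\prec(t^{-1/2})$. Clip the source samples at $\pm\Lambda$. This has no effect outside a negligible event, and changes expectations by $O(1/t)$. Changing one clipped sample moves the average by at most $\Lambda^C/t$. The bounded-differences inequality and the net argument, with a grid in $0<\omega\le t$, show that the average is uniformly within $O_\prec(t^{-1/2})$ of its expectation. For $\omega>t$ both are $O_\prec(1/t)$.

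For a centered variable $Y$ of unit variance, the population contrast is
$$\sup_{\omega>0}\omega^{-3}|Ee^{\mathrm i\omega Y}-e^{-\omega^2/2}|.$$
Let $\Phi_i\in(0,\infty)$ be its value for $s_i$. Normalize the $j$th row to unit energy, at a cost $O_\prec(t^{-1/2})$, and telescope the product of characteristic functions. This gives
$$\Phi(y_j)\le\sum_{i,p}|g_{ji}(p)|^3\Phi_i+O_\prec(t^{-1/2}).$$
Comparison of the maximizer with the true sources yields
$$\sum_i\Phi_i\le\sum_i\Phi_i\max_{j,p}|g_{ji}(p)|+O_\prec(t^{-1/2}).$$
No maximum exceeds $1+O_\prec(t^{-1/2})$, so each column contains a coefficient of modulus $1+O_\prec(t^{-1/2})$. These coefficients lie in different rows, and the remaining energy of each row is $O_\prec(t^{-1/2})$. Finally, (7) gives $|g_{ji}(p)|\le C|p|^{-1/2}$, which bounds their delays. □

From now on each output is processed separately. There are boundedly many possible source indices, signs and delays in (14), so we may fix them and take a union bound. Replace $\mathbf s$ by $\pm\mathbf s(\cdot-\tau_i)$, shifted cyclically on $T_1$, and write $s=s_i$, $\kappa=\kappa_i$ and $y^{(0)}=y_i^{(0)}$. The new sources are still i.i.d. Relations (4) persist away from the ends with Laurent polynomials, and hence so does (12).

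A *candidate* is a pair $(y,a')$ with
$$y(k)=\gamma'y'_j(k-\tau)+\mu',$$
where $(\mathbf y',a')$ is an explanation, $|\tau|\le\tau_0$, the shift is cyclic on $T_1$, and $\gamma',\mu'\in\mathbf R$. The set of candidates is determined by the data, and contains every $(\gamma s+\mu,a)$.

**Lemma 5.** *On either window, for all candidates $(y,a')$ and all $\gamma,\mu$, the difference $v=y-\gamma s-\mu$ equals $v_\theta$ for a tame $\theta$ with*

$$|\theta(\nu)|\prec\frac{\|v\|}{\sqrt{1+\operatorname{dist}(\nu,Z(a'b))}}.\tag{15}$$

*In particular, $\|\theta\|\prec\|v\|$.*

**Proof.** The second relation in (4) gives $a'bv=Q\mathbf y'+\mathrm{const}$ away from the ends. Apply Lemma 3 to the white signal $\mathbf y'$, and substitute (12) for $\hat{\mathbf y}'$. The last assertion follows because $Z(a'b)$ has bounded size. □

## 5. Efficient score and reference signal

We now reduce the blind problem to one with a noisy training signal.

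### 5.1. Choice of the activation function

For $f\in C_c^\infty(\mathbf R)$, put
$$\gamma_f=E[sf(s)-f'(s)],\qquad e_f(s)=f(s)-Ef-E[sf]\,s,\qquad V_f=Ee_f^2.$$

**Lemma 6.** *The infimum of $V_f/\gamma_f^2$ over $f$ with $\gamma_f\neq0$ is $1/(\kappa-1)$.*

**Proof.** Suppose $\kappa<\infty$, and let $\varphi=-r'/r$ be the score. Then $s-\varphi$ is orthogonal to $1$ and $s$, and has variance $\kappa-1$. Moreover $\gamma_f=E[(s-\varphi)e_f]$. The Cauchy–Schwarz inequality gives the lower bound, which is approached as $f\to s-\varphi$ in $L^2$.

For $\kappa=\infty$, use $\kappa=\sup_f(Ef')^2/Ef^2$ [18, Theorem 4.2]. A positive infimum would imply $|Ef'|\le C(Ef^2)^{1/2}$ for all $f$, a contradiction. □

Fix a sequence $(f_j)$ dense in $C_c^\infty$ for the $C^1$ norm. Retain those $f_j$ with $j\le\ell$ and $\|f_j\|_{C^2}\le\ell$. Estimate $\gamma_f$ and $V_f=Ef^2-(Ef)^2-(E[sf])^2$ by time averages of $y^{(0)}$. Since $\|y^{(0)}-s\|\prec t^{1/4}$, the estimates $\tilde\gamma_f,\tilde V_f$ have errors $O_\prec(t^{-1/4})$.

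Choose the retained $f$ minimizing $(\tilde V_f+1/\ell)/\tilde\gamma_f^2$, and call the minimum $\tilde\sigma^2$. Each fixed $f_j$ is eventually retained, and $1/\ell$ dominates the estimation errors. Thus, outside a negligible event,

$$\sigma^2:=\frac{V_f}{\gamma_f^2}\le\tilde\sigma^2\le\frac1{\kappa-1}+o(1),\qquad\gamma_f^2\ge\frac1{C\ell},\qquad\frac{\gamma_f}{\tilde\gamma_f}=1+O_\prec(t^{-1/4}),\tag{16}$$

with a deterministic $o(1)$. By a union bound over at most $\ell$ choices, we treat $f$ as fixed. The noise $\eta(k)=e_f(s(k))/\gamma_f$ satisfies

$$E\eta=0,\qquad E[\eta(k)\mathbf s(k)]=\mathbf 0,\qquad E\eta^2=\sigma^2\le C,\qquad|\eta|\le\ell^C(1+|s|).\tag{17}$$

By whiteness, (6) and the net argument,

$$\|v_\theta\|+|\langle\eta,v_\theta\rangle|\prec\|\theta\|\qquad\text{for all tame }\theta.\tag{18}$$

### 5.2. Reference signal

Given a signal $y$ on a window, define

$$w[y]=\big\{f(y)-\overline{f'(y)}\,y\big\}/\tilde\gamma_f.\tag{19}$$

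This is a Bussgang nonlinearity with its mean derivative removed, a device also used in orthogonal message passing [21].

**Lemma 7.** *Let $\varepsilon=1$ or $\varepsilon=t^{-1/4}$. On $T_1$ or $T_2$, suppose that $y=s+d+d'$, where $\|d'\|\prec\varepsilon$ and $d$ is the restriction of a signal $v_{\theta'}$ formed on $T_1$. Suppose that $\theta'$ is tame, that $\|\theta'\|\prec\varepsilon t^{1/4}$, and that its transient satisfies $|u'(k)|\prec t^{-1/4}$ on the window. Then there are $\gamma=1+O_\prec(t^{-1/4})$ and $\mu$ such that*

$$\langle w[y]-\gamma s-\mu-\eta,\ v_\theta\rangle\prec\varepsilon\|\theta\|\tag{20}$$

*for all tame $\theta$ on that window.*

**Proof.** By (6) and the net argument, $\|d\|_\infty\prec t^{-1/4}$. Also $\|d\|\prec\varepsilon t^{1/4}$, so $\beta=\overline{f'(y)}$ equals $Ef'+O_\prec(\varepsilon t^{-1/4})$. Put $\chi=f'-Ef'$ and $\Delta(k)=\chi(s(k))d(k)$. Taylor's formula gives
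$$\tilde\gamma_fw[y]=\gamma_f\eta+Ef+(E[sf]-\beta)s+\Delta+\Delta',$$
where
$$\|\Delta'\|\prec\|d'\|+\|d\|_\infty\|d\|+|\beta-Ef'|\,\|d\|\prec\varepsilon.$$

Let $\Pi$ project onto the span of the signals $1$ and $s$. Since $\|\Delta\|\prec t^{1/4}$, absorbing $\Pi\Delta$ into $\gamma s+\mu$ changes $\gamma$ by $O_\prec(t^{-1/4})$. By (16) and (18), it remains to prove
$$\langle\Delta-\Pi\Delta,v_\theta\rangle\prec t^{-1/4}\|\theta\|.$$

Set $\theta(0)=0$, and subtract from $X_i$, on the nonzero bins, its mean over those bins. This changes $v=v_\theta$ only within the span of $1$ and $s$, and does not increase $\|\theta\|$. Now $\sum_kv(k)=0$, and $v(k)$ does not involve $s(k)$. By (6), $\langle v,s\rangle\prec\|\theta\|$. Hence $\|\Pi v\|\prec t^{-1/2}\|\theta\|$, which disposes of $\langle\Pi\Delta,v\rangle$.

Write $d(k)=g_i'(0)s(k)+d^\circ(k)$, where $g_i'(0)\prec t^{-1/4}$. The contribution of the first term to $\langle\Delta,v\rangle$ is
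$$g_i'(0)\sum_k\{\chi(s(k))s(k)-E[\chi s]\}v(k)\prec t^{-1/4}\|\theta\|.$$
In the remaining sum $\sum_k\chi(s(k))d^\circ(k)v(k)$, both $d^\circ(k)$ and $v(k)$ are affine forms in samples other than $s(k)$. Their coefficient norms are $O_\prec(t^{-1/4})$ and $N_k$, where $\sum_kN_k^2=\|\theta\|^2$. Multiply out, and write each square as $(s_\alpha^2-1)+1$. We obtain boundedly many forms covered by (6), each with coefficient norm $O_\prec(t^{-1/4}\|\theta\|)$ by the Cauchy–Schwarz inequality. The net argument in $(\theta,\theta')$ finishes the proof. □

We apply this lemma twice. On $T_1$, (14) permits $y=y^{(0)}$ and $\varepsilon=1$, with the transient placed in $d'$. Choose a candidate $y$ minimizing $\|w[y^{(0)}]-y\|^2$ to within $1$. For $v=y-\gamma s-\mu$, Lemma 5, (18) and (20) give
$$\|v\|^2\le2\langle w[y^{(0)}]-\gamma s-\mu,v\rangle+1\prec\|v\|+1.$$
Thus $\|v\|\prec1$. Standardizing $y$ to sample mean zero and sample variance one produces a candidate $y^{(1)}$ with $\|y^{(1)}-s\|\prec1$.

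By Lemma 5, $y^{(1)}-s=v_{\theta'}$ with $\|\theta'\|\prec1$. By (7), its transient is $O_\prec(t^{-1/4})$ on $T_2$. Lemma 7 therefore applies on $T_2$ with $\varepsilon=t^{-1/4}$. For $w=w[y^{(1)}]$ on that window, there is $y^*=\gamma s+\mu$, with $\gamma=1+O_\prec(t^{-1/4})$, such that

$$\langle w-y^*,v_\theta\rangle=\langle\eta,v_\theta\rangle+O_\prec(t^{-1/4}\|\theta\|)\qquad\text{for all tame }\theta.\tag{21}$$

## 6. Performance of the batch estimator

All signals in this section are restricted to $T_2$. Fix a constant $C_0$ large enough for (15). For a set $Z$ of bins, let $\Theta(Z)$ consist of the tame parameters with
$$|\theta(\nu)|\le\Lambda^{C_0}\{1+\operatorname{dist}(\nu,Z)\}^{-1/2}.$$

**Lemma 8.** *Let $J\ge0$ be fixed, and let $\mathscr Z$ be a deterministic family of $O(t^J)$ sets of bounded size. For large $t$, with probability at least $1-e^{-\ell^3/2}$,*

$$\langle\eta,v_\theta\rangle\le\sigma\sqrt{2J\log t}\,\|v_\theta\|+\ell^C\tag{22}$$

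*for all $Z\in\mathscr Z$ and all $\theta\in\Theta(Z)$ with $\|v_\theta\|\le1$.*

The noise $\eta$ is a function of the sources that enter $v_\theta$, so (22) is not an ordinary Gaussian maximal inequality. It is proved in Appendix A.1.

We compare candidates in pairs, as in estimation by testing [5]. The sharp constant comes from dividing the frequency axis between the two members of each pair. Let $P_{a'',a'}$ project onto the bins that are strictly closer to $Z(a'')$ than to $Z(a')$. These bins form a symmetric union of boundedly many arcs, and $P_{a'',a'}P_{a',a''}=0$.

Put $\lambda=\tilde\sigma\sqrt{2K\log t}$. The *defect* of a candidate $(y',a')$ is the least $\alpha'\ge0$ such that

$$\langle w-y',y''-y'\rangle\le\lambda\|P_{a'',a'}(y''-y')\|+\alpha'\|y''-y'\|\tag{23}$$

for every candidate $(y'',a'')$. It is at most $\|w-y'\|$.

**Lemma 9.** *The closed balls with centers $y'$ and radii $\varrho'=\lambda+\sqrt2\,\alpha'$ have a common point.*

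**Proof.** Let $v=y''-y'$. Add (23) to the inequality with the two candidates exchanged. Since the two projections are orthogonal,
$$\|v\|^2\le(\sqrt2\lambda+\alpha'+\alpha'')\|v\|.$$
Hence $\|v\|^2\le(\varrho'+\varrho'')^2/2\le\varrho'^2+\varrho''^2$.

The rest is the classical argument of Jung and Kirszbraun [19]. By compactness it suffices to treat finitely many balls. Let $y$ minimize $D=\max_j(\|y-y_j\|^2-\varrho_j^2)$. Optimality makes $y$ a convex combination $\sum p_jy_j$ of centers attaining the maximum. Therefore
$$D+\sum_jp_j\varrho_j^2=\sum_jp_j\|y-y_j\|^2=\frac12\sum_{j,l}p_jp_l\|y_j-y_l\|^2\le\sum_jp_j\varrho_j^2,$$
and $D\le0$. □

The final estimator $y^{(2)}$ is the common point of least norm, with its sample mean subtracted. It is computed for each of the $n$ outputs, and uses only the record and $n,L,K$.

**Theorem 1.** *Under* (S), *for every source $i$ and all large $t$,*

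$$\sup_{\mathscr H(L,K)}E[\mathrm{Err}_i(\mathbf y^{(2)})]\le2K\Big\{\frac1{\kappa_i-1}+o(1)\Big\}\log t+(\log\log t)^C.\tag{24}$$

**Proof.** We bound the defect $\alpha^*$ of $(y^*,a)$. For a candidate $(y',a')$ with $y'\ne y^*$, put $v=(y'-y^*)/\|y'-y^*\|$ and $P=P_{a',a}$. By Lemma 5, $v=v_\theta$ with $\theta\in\Theta(Z(a'b))$.

The parameter of $Pv$ also belongs to $\Theta(Z(a'b))$. The polynomial $b$ is fixed, and $a'$ has at most $K$ pairs of nonreal roots. Thus $Z(a'b)$ ranges over a deterministic family of $O(t^K)$ sets.

On the bins removed by $P$, we have $\operatorname{dist}(\nu,Z(a'b))\ge\operatorname{dist}(\nu,Z(ab))$. Hence the parameter of $v-Pv$ belongs to the single class $\Theta(Z(ab))$.

Apply Lemma 8 to the first part with $J=K$, and to the second with $J=0$. Together with (16) and (21), this gives
$$\langle w-y^*,v\rangle\le\lambda\|Pv\|+\ell^C$$
for all candidates. Including the union over activation functions and labels, we have $\alpha^*\le\ell^C$ except with probability $O(\ell e^{-\ell^3/2})$. In addition, (18) and (21) give $\alpha^*\prec1$. Since $\Lambda^Ce^{-\ell^3/2}\to0$, the second moment of $\alpha^*$ off a negligible event is at most $\ell^C$.

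The common point lies within $\lambda+\sqrt2\alpha^*$ of $y^*$. Centering and dividing by $\gamma$ gives
$$\|y^{(2)}/\gamma-s\|\le(1+o(1))(\lambda+\sqrt2\alpha^*)+\sqrt m\,|\bar s|,$$
and the last term has bounded second moment. Every shift of $T_0$ by at most $\tau_0$ lies in $T_2$, so the square of the left side bounds $\mathrm{Err}_i$. On the negligible event, use $\mathrm{Err}_i\le\sum_{T_0}s_i(k)^2$ and the Cauchy–Schwarz inequality. Now (24) follows from (16). □

## 7. Least favorable channels

We next show that $K$ narrow resonances can be hidden in the record. Fix a source $s=s_i$ with density $r$ and $\kappa<\infty$, and let $K\ge1$. The following lemma, proved in Appendix A.2, avoids further regularity conditions on $r$.

**Lemma 10.** *For every $\varepsilon'>0$ there are $q>0$ and positive probability densities $r_\delta$ such that, for all small $\delta>0$ and all real $u$,*

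$$\int r(x-\delta u)^{1+q}r_\delta(x)^{-q}\,dx\le1+q\delta^2\{\kappa u^2/2+\varepsilon'(1+u^4)\}.\tag{25}$$

Fix $0<\varepsilon<1$, and put

$$\delta^2=\frac{2(1-\varepsilon)\log t}{(\kappa-1)t},\qquad\rho=(1+\delta^2)^{-1/4},\qquad B_\omega(z)=\frac{\rho^2-2\rho\cos\omega\,z^{-1}+z^{-2}}{1-2\rho\cos\omega\,z^{-1}+\rho^2z^{-2}}.\tag{26}$$

The filter $B_\omega$ is stable and all-pass. Let $W=(\log t)^2/t$. Divide a grid of spacing $3W$ in $[\pi/4,3\pi/4]$ into $K$ sets $\Omega_j$, each with at least $t/(C\log^2t)$ points. Draw $\omega_j\in\Omega_j$ independently and uniformly.

Pass $s_i$ through $H=\prod_jB_{\omega_j}$ in steady state, and observe the other sources directly. After adding inactive states if necessary, this is a system in $\mathscr H(L,K)$.

**Lemma 11.** *Any list of $O(\log^2t)$ frequencies computed from the record contains one of the $\omega_j$ with probability $o(1)$, uniformly over the rule that produces the list.*

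**Proof.** Fix $j$, write $\omega=\omega_j$, and condition on the other frequencies and the other sources. Place $B_\omega$ first in the cascade. Its output is
$$x'(k)=\rho^2\{s(k)+\delta u(k)\},$$
where $u(k)$ is a linear form in the past of $s$, with variance one and bounded fourth moment.

Each section has a realization whose matrix $\left(\begin{smallmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{smallmatrix}\right)$ is orthogonal [16], and so does the cascade. Let $\boldsymbol\xi_1$ be the state of the first section, and $\boldsymbol\xi_2$ that of the others. The joint stationary state has identity covariance.

This state also has a uniformly bounded density. Indeed, $r\le\sqrt\kappa$, and a $d$-dimensional orthogonal projection of independent variables with densities at most $M$ has density at most $(CM)^d$ [25, Theorem 1.1]. Apply this to a truncation of the series for the state with covariance at least $\mathbf I/2$. The remainder of the series is independent of the truncation.

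Give the statistician
$$\mathcal O=\big(x'(1),\dots,x'(t),\ \boldsymbol\xi_1(t+1),\ \boldsymbol\xi_2(1)\big).$$
The record can be computed from $\mathcal O$ without knowing $\omega$. Moreover, $\mathcal O$ is an orthogonal image of $(s(1),\dots,s(t),\boldsymbol\xi_1(1),\boldsymbol\xi_2(1))$. Its density under its law $P_\omega$ is therefore at most $C\prod_kr(s(k))$.

Let $Q$ be the law under which the $x'(k)/\rho^2$ are independent with density $r_\delta$, and the states are independent standard normal vectors. It does not depend on $\omega$, and under $P_\omega$,

$$\log\frac{dP_\omega}{dQ}\le\sum_k\log\frac{r(s(k))}{r_\delta(s(k)+\delta u(k))}+2t\log\rho+O_P(1).\tag{27}$$

Denote the sum by $S$. Conditioning successively on the past and using (25) gives
$$E\exp\Big[qS-q\delta^2\sum_k\{\kappa u(k)^2/2+\varepsilon'(1+u(k)^4)\}\Big]\le1.$$

The filter taking $s$ to $\delta u$ has bounded gain. For a linear operator $\Gamma$, independence and the fourth moment give
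$$\operatorname{Var}\|\Gamma s\|^2\le C\|\Gamma\|_{\rm op}^2E\|\Gamma s\|^2.\tag{28}$$
Hence $\delta^2\sum u(k)^2=t\delta^2(1+o_P(1))$. By Markov's inequality,
$$S\le\{\kappa/2+\sqrt{\varepsilon'}+o(1)\}t\delta^2$$
with probability at least $1-C\sqrt{\varepsilon'}-o(1)$.

Since $2t\log\rho=-t\delta^2/2+o(1)$, the log likelihood ratio in (27) is at most $(1-\varepsilon/2)\log t$ with the same probability, provided $\varepsilon'$ is small. These estimates are uniform in the frequencies. Changing measure to $Q$ and averaging over $\Omega_j$ gives
$$P(\omega_j\text{ is listed})\le C\sqrt{\varepsilon'}+o(1)+\frac{Ct^{1-\varepsilon/2}\log^2t}{|\Omega_j|}.$$
Let $t\to\infty$ and then $\varepsilon'\to0$. □

**Theorem 2.** *Assume* (S), *$\kappa_i<\infty$ and $K\ge1$. Every estimator, even one that knows the source laws, satisfies*

$$\sup_{\mathscr H(L,K)}E[\mathrm{Err}_i]\ge\Big\{\frac{2K}{\kappa_i-1}-o(1)\Big\}\log t,\tag{29}$$

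*with $o(1)$ independent of the estimator. The bound remains valid if the supremum is restricted to stable diagonal all-pass systems in steady state.*

**Proof.** Use the random system above, and put $v=x_i-s_i$ on $T_0$. The zero-lag coefficient of $H$ is $\rho^{2K}$, so $E\|v\|^2=2|T_0|(1-\rho^{2K})$. Since $|H-1|\le2$, (28) gives
$$\|v\|^2=Kt\delta^2(1+o_P(1)).$$

Let $\Pi_\omega$ project onto the bins of $T_0$ with angles within $W$ of $\pm\omega$. For distinct grid points these projections are orthogonal. From (26), for $|\phi|\le\pi$,
$$|H(e^{\mathrm i\phi})-1|\le C\sum_j\min\Big\{1,\frac{\delta^2}{\big||\phi|-\omega_j\big|}\Big\}.$$
The frequencies farther than $W/2$ from all $\pm\omega_j$ thus contribute $O(t\delta^4/W)=O(1)$ to $E\|v\|^2$. By the Dirichlet kernel bound, any remaining frequency leaks at most a fraction $C/(tW)$ of its energy outside the selected bins. Hence
$$E\Big\|v-\sum_j\Pi_{\omega_j}v\Big\|^2=O(1).$$

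Given an estimator $\mathbf y$, let $\Pi$ project onto the span of $x_i$ and all $y_j(\cdot+\tau)$ occurring in (5). Its rank is $O(\log t)$, and
$$\mathrm{Err}_i\ge\|v\|^2-\|\Pi v\|^2.$$
List the grid points with $\|\Pi\Pi_\omega\|_F^2\ge1/\log t$. There are $O(\log^2t)$ of them. By Lemma 11, no $\omega_j$ is listed with probability tending to one. On that event,
$$\|\Pi v\|\le K\|v\|/\sqrt{\log t}+O_P(1)=O_P(1).$$
The risk averaged over the frequencies is therefore at least $Kt\delta^2(1-o(1))$. Let $\varepsilon\to0$. □

## 8. Minimax risk and superefficiency

Theorems 1 and 2 combine to give the main result.

**Theorem 3.** *In the model* (2), *assume* (S), *and fix $n$, $L$, $K$ and the source laws. With the error* (5), *every source $i$ satisfies*

$$\lim_{t\to\infty}\frac t{\log t}\ \inf_{\mathbf y}\ \sup_{\mathscr H(L,K)}\mathrm{MSE}_i=\frac{2K}{\kappa_i-1},\tag{30}$$

*where $1/\infty=0$. The estimator $\mathbf y^{(2)}$ attains this limit for all $i$ simultaneously, without knowing the source laws. For $K=0$, and in particular over all nonsingular FIR filters of a fixed length, its risk is uniformly $O((\log\log t)^C/t)$.*

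Taking $K=\lfloor L/2\rfloor$ covers every nonsingular system of order at most $L$.

The number $\kappa_i-1$ is the smaller eigenvalue of $\left(\begin{smallmatrix}\kappa_i&1\\1&\kappa_i\end{smallmatrix}\right)$. Blocks of this form govern stability in [29], where they couple two sources at lag zero. Here the block couples the lags $p$ and $-p$ of one source, and the all-pass filters (26) select its weak direction.

For uniform or finite-alphabet sources, $\kappa_i=\infty$, so the risk is $o(\log t/t)$ uniformly over the channels. This is superefficiency of the recovery error itself. It differs from the fast decay of averaged cross-covariances in [1,29]. For a fixed invertible filter and discrete sources, fast estimation was already studied in [14].

## 9. Conclusion

We have found the exact leading term of the minimax recovery error for noiseless square systems of fixed order with sources satisfying (S). Each admissible pair of nonreal poles costs $2\log t/(\kappa_i-1)$ in total squared error. The zeros, the initial state and the unknown source laws make no further contribution at this order. The results do not cover sensor noise or growing order, and whether an on-line learning rule can attain (30) remains open.

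## Appendix A

### A.1. Proof of Lemma 8

The envelope of $\Theta(Z)$ has norm at most $R=\Lambda^C$. By Lemma 2(b) and (18), a deterministic net of $t^J\Lambda^C$ parameters approximates both $\|v_\theta\|$ and $\langle\eta,v_\theta\rangle$ to within $1/\Lambda$. It suffices to prove (22) for the net points with $\|v_\theta\|\le2$.

In (8), write $v_\theta=\mathbf g(0)\mathbf s+v'$. Let $\partial=\{k:|k|\le B\}$, where $B=\Lambda^{C_1}$ will be chosen below. We treat three contributions.

*Zero lag.* We have $\mathbf g(0)\prec t^{-1/2}$ and, by (6), $\langle v',s_j\rangle\prec1$ for every $j$. Therefore

$$\|v_\theta\|^2=m|\mathbf g(0)|^2+\|v'\|^2+O_\prec(t^{-1/2}).\tag{A.1}$$

Thus $\sqrt m|\mathbf g(0)|\le3$. By (17) and (6) with $q=\ell^3$, we have $|\sum_k\eta(k)\mathbf s(k)|\le\ell^C\sqrt m$, except with probability $Ce^{-\ell^3}$. This contribution is at most $\ell^C$.

*Boundary.* On $\partial$, $v'(k)=u(k)+O_\prec(t^{-1/2})$, so $\|u1_\partial\|\le3$. Replace by zero the values of $U$ with modulus above $h/\sqrt m$. This changes each $u(k)$ by at most $R^2/h$, and leaves a tame function with an envelope of norm $h$.

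Take $h$ to be a sufficiently large power of $\Lambda$. By Lemma 2(b), all the vectors $u1_\partial$, for all $Z$ together, are within $1/(B\Lambda)$ of a deterministic set of $\Lambda^C$ vectors. Outside a negligible event, $\|\eta1_\partial\|\le B\Lambda$. Applying (6) with $q=\ell^3$ to the vectors of this set bounds the boundary contribution by $\ell^C$, except with probability $\Lambda^Ce^{-\ell^3}$.

*Interior.* Fix a net point and an integer $1\le\beta\le\Lambda$. Put
$$S=\sum_{k\notin\partial}\eta(k)v'(k),\qquad V=\sum_{k\notin\partial}v'(k)^2,\qquad Y=\beta S-\beta^2\sigma^2V/2.$$
The vectors $\zeta_k=(\mathbf s(k),\eta(k))$ are independent and centered, with covariance $\operatorname{diag}(\mathbf I,\sigma^2)$. If they were Gaussian, $\eta$ would be independent of $\mathbf s$, and $Ee^Y$ would equal $1$. We replace them by Gaussian vectors one at a time, using a multiplicative version of Lindeberg's method [8].

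At the $k$th replacement, write
$$Y=Y_k+\mathbf b_k^{\rm T}\zeta_k+\zeta_k^{\rm T}\mathbf B_k\zeta_k,$$
where $Y_k,\mathbf b_k$ are independent of $\zeta_k$ and $\mathbf B_k$ is deterministic. Because $v'$ has no zero-lag term, $\mathbf B_k$ comes only from $V$, and $\mathbf B_k\prec1/t$.

The $\eta$-coordinate of $\mathbf b_k$ is $\beta v'(k)1_{k\notin\partial}$. Its remaining coordinates are
$$\sum_{l\notin\partial,\ l\ne k}\mathbf g(l-k)\{\beta\eta(l)-\beta^2\sigma^2v'(l)\},$$
evaluated at $\zeta_k=0$. These are $O_\prec(t^{-1/2})$: use (6) for the first term, and $\|\mathbf g\|\prec t^{-1/2}$, $\|v'\|\prec1$ for the second. Only bounds on linear forms are needed here, and they also hold for partly Gaussian inputs. With (7), we obtain
$$|\mathbf b_k|\prec\pi_k:=t^{-1/2}+|k|^{-1/2}1_{k\notin\partial},$$
with constants independent of $C_1$.

The function $F(y)=1/(1+e^{-y})$ satisfies $|F''|,|F'''|\le F$ and $F(y+h)\le e^{|h|}F(y)$. For large $C_1$, we have $|Y-Y_k|\le1$ outside a negligible event. For any real $x$, expand $F(Y-x)$ to second order about $Y_k-x$. The first two moments of $\zeta_k$ are unchanged by the replacement. Thus $EF(Y-x)$ changes by a factor at most $1+\Lambda^{C_2}\pi_k^3$, apart from an additive error smaller than every power of $t$. Here $C_2$ does not depend on $C_1$.

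Since $\sum_k\pi_k^3\le C(t^{-1/2}+B^{-1/2})$, we can choose $C_1$ so that the product of these factors tends to one. Using $F(y)\le e^y$ in the Gaussian case, we get
$$P(Y\ge x)\le2EF(Y-x)\le3e^{-x}+O(t^{-D})$$
for every $D$.

Take $x=J\log t+\ell^3$, and sum over the net and over $\beta$. Except with probability $\Lambda^Ce^{-\ell^3}$, we have $S\le x/\beta+\beta\sigma^2V/2$ for all of them. Choose
$$\beta=\min\Big\{\Big\lceil\sqrt{2x/(\sigma^2V)}\Big\rceil,\ \lfloor\Lambda\rfloor\Big\}.$$
By (A.1), $V\le\|v_\theta\|^2+O_\prec(t^{-1/2})$, and so
$$S\le\sigma\sqrt{2xV}+C\le\sigma\sqrt{2J\log t}\,\|v_\theta\|+\ell^C.$$
Adding the three contributions proves (22). □

### A.2. Proof of Lemma 10

Put $\varsigma=\sqrt r$, so that $\int\varsigma'^2=\kappa/4$. For $0<\beta<1$, define
$$M(x)=\int\frac{\varsigma'(x-\delta v)^2}{\pi(1+v^2)}\,dv,\qquad r^*=r+\beta\delta^2M,\qquad r_\delta=\frac{r^*}{1+\beta\delta^2\kappa/4}.$$
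Then $r_\delta$ is a positive probability density. Let $F(x)=\varsigma(x-\delta u)$. The Cauchy–Schwarz inequality gives $(F-\varsigma)^2\le\pi\delta^2|u|(1+u^2)M$. Hence

$$A:=\max\{1,F/\sqrt{r^*}\}\le C\beta^{-1/2}(1+|u|)^{3/2}.\tag{A.2}$$

For $y\ge0$ and $0<q\le1/2$, we have $|y(y^{2q}-1)|\le2q|y-1|\max(1,y)$. Integration from $1$ to $y$ gives
$$y^{2+2q}\le1+(1+q)(y^2-1)+2q(1+q)(y-1)^2\max(1,y).$$
Substitute $y=F/\sqrt{r^*}$ and integrate against $r^*$. Since $\int r^*\ge1$,

$$\int F^{2+2q}(r^*)^{-q}\le1+2q(1+q)\int(F-\sqrt{r^*})^2A.\tag{A.3}$$

We have $|F-\sqrt{r^*}|\le|F-\varsigma|+\delta\sqrt{\beta M}$. By (A.2),
$$\int\beta MA\le C\beta^{1/2}(1+|u|)^{3/2}.$$

For the other term, fix $\beta$ and let $\delta\to0$. Uniformly for bounded $u$, $(F-\varsigma)/\delta\to-u\varsigma'$ in $L^2$. Also $A$ is bounded and tends to $1$ at every point where $r>0$, while $\varsigma'=0$ almost everywhere on $\{r=0\}$. Dominated convergence gives
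$$\delta^{-2}\int(F-\varsigma)^2A\to\kappa u^2/4,$$
uniformly for bounded $u$. For arbitrary $u$, (A.2) bounds the left side by $C\beta^{-1/2}u^2(1+|u|)^{3/2}$, which is $o(u^4)$ as $|u|\to\infty$. Therefore, uniformly in $u$,
$$\int(F-\sqrt{r^*})^2A\le\delta^2\big\{\kappa u^2/4+(C\beta^{1/4}+o(1))(1+u^4)\big\}.$$

Insert this in (A.3). Passing from $r^*$ to $r_\delta$ multiplies the bound by at most $1+q\beta\delta^2\kappa/4$. Choosing $\beta$ and $q$ small, and then $\delta$ small, proves (25). □
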